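\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Ob}{\overline{\Omega}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\ddiv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\title[Long time average of constrained Mean Field Games]
{An elementary approach to the long time average of reversible
first-order Mean Field Games with state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Cannarsa, Cheng, Mendico and Wang
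on the long time average of first-order mean field games constrained to a
bounded $C^2$ domain. The Lagrangian is assumed to be minimal at zero
velocity, as reversible Tonelli Lagrangians are, and the coupling to be
continuous, uniformly $C^2$ in space and strongly monotone. The proof
compares an optimal player with one who walks to a point in the support of
the ergodic measure and stops there. It uses no weak KAM theory, dispenses
with the original hypotheses on the minima of the running cost, and
improves the rate of convergence in dimension $d$ from $T^{-1/(d+2)}$ to
$T^{-2/(d+4)}$.

\smallskip\noindent
\textit{2020 Mathematics Subject Classification: 35Q89; 35B40; 35F21; 49N80.}
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean Field Games (MFG), which go back to Lasry and Lions \cite{LL} and to
Huang, Malham\'e and Caines \cite{HMC}, model the equilibria of a continuum
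of small players. When the players move deterministically and must remain
in the closure of a bounded domain $\Omega\subset\R^d$, their value
function $u^T$ and their distribution $m^T$ formally satisfy
\begin{equation}\label{eq:MFG}
\begin{cases}
-\partial_t u^T+H(x,Du^T)=F(x,m^T_t) & \text{in } (0,T)\times\Ob,\\
\partial_t m^T-\ddiv\big(m^T D_pH(x,Du^T)\big)=0
  & \text{in } (0,T)\times\Ob,\\
m^T_0=m_0,\qquad u^T(T,\cdot)=u^f .
\end{cases}
\end{equation}
Solutions are understood in the mild sense of Cannarsa and Capuani
\cite{CC}, that is, through probability measures on optimal paths. For
large $T$ one expects them to be governed by the ergodic system
\begin{equation}\label{eq:erg}
\begin{cases}
H(x,D\bar u)=F(x,\bar m)+\bar\lambda & \text{in } \Ob,\\
\ddiv\big(\bar m\,D_pH(x,D\bar u)\big)=0 & \text{in } \Ob,\\
\bar m(\Ob)=1 .
\end{cases}
\end{equation}

On the torus this was shown by Cardaliaguet \cite{Car}, who combined weak
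KAM theory with an energy estimate and a strong form of the Lasry--Lions
monotonicity condition. Cannarsa, Cheng, Mendico and Wang treated
reversible Tonelli Lagrangians, first on $\R^d$ \cite{CCMW1} and then under
state constraints \cite{CCMW}. The main theorem of the latter paper
\cite[Theorem 5.5]{CCMW} bounds both quantities
\begin{equation}\label{eq:two}
\sup_{t\in[0,T]}\Big\|\frac{u^T(t,\cdot)}{T}
 +\bar\lambda\Big(1-\frac tT\Big)\Big\|_\infty,
\qquad
\frac1T\int_0^T\|F(\cdot,m^T_s)-F(\cdot,\bar m)\|_\infty\,ds
\end{equation}
by $CT^{-1/(d+2)}$. Its proof identifies $\bar\lambda$ with Ma\~n\'e's
critical value and uses the Lax--Oleinik formula and a Lipschitz estimate
for $\bar u$. It also needs a bound for $u^T(0,\cdot)$ that is uniform in
$T$. For this purpose it is assumed that $L(\cdot,0)+F(\cdot,m)$ has
minimum zero for every $m$, with a minimizer depending on $m$ in a
Lipschitz way. The proof ends with an interpolation inequality, obtained by
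flattening the boundary, and a comparison of $u^T$ with the evolutionary
solution built from $\bar u$.

The purpose of this paper is to give a direct proof. We show in
Theorem~\ref{thm:main} that both quantities in \eqref{eq:two} are at most
\[
C\,T^{-\frac{2}{d+4}},\qquad T\ge1,
\]
provided that $\partial\Omega$ is $C^2$, the data are continuous,
$L(x,v)\ge L(x,0)$, and $F$ is uniformly $C^2$ in $x$ and strongly
monotone. These assumptions are weaker than those of \cite{CCMW}, and
$\frac2{d+4}>\frac1{d+2}$.

The idea is the following. Put $g_s=F(\cdot,m^T_s)-F(\cdot,\bar m)$. Any
player may walk to a point $y\in\spt\bar m$ and stop. Resting at $y$ is the
cheapest thing to do when the population is $\bar m$, so an optimal path
$\gamma$ can compete with this strategy only if
\[
\int_0^T\big(g_s(\gamma(s))-g_s(y)\big)\,ds\le C .
\]
Averaged over $\gamma$ and $y$, this is the energy estimate. The same
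strategy bounds the first quantity in \eqref{eq:two} by the second one plus
$C/T$. Thus we need no a priori bound for $u^T$, no dynamic programming or
comparison principle, and no formula or estimate for $\bar u$. The passage
from the $L^2$ norm to the uniform norm is done by averaging a second
difference over a ball.

Several ingredients have precedents. The plan of proving an energy estimate
and then using strong monotonicity is that of \cite{Car}, and the use of
interpolation comes from \cite{CCMW1}. Our interpolation inequality is a
case of the Gagliardo--Nirenberg inequalities \cite{Nir}. The description
of $(\bar\lambda,\bar m)$ by the minima of $L(\cdot,0)+F(\cdot,\bar m)$
appears in \cite[Example 2.4]{Car} and \cite{CCMW1,CCMW}, and Bardi and
Kouhkouh \cite{BK} study it as a static game. They also use a path that
reaches a minimum point and stops \cite[Lemma 4.6]{BK}, under the
assumption that the functions $F(\cdot,m)$ have a common minimizer. For
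games with control on the acceleration, Cardaliaguet and Mendico
\cite[Section 4.3]{CM} build a competitor by linking $m_0$ to the ergodic
measure within a class of closed measures. Our strategy can be seen as a
pathwise version of theirs. The point here is that $y$ has to be a
minimizer for the single measure $\bar m$ only: the error $g_s(y)$ need not
be estimated, because its average is exactly the term that monotonicity
calls for.

Section~\ref{sec:prel} fixes the setting. Section~\ref{sec:erg} computes
the ergodic constant, and Section~\ref{sec:conv} proves the convergence
theorem. The appendix, which is not used in that proof, contains two
complements for reversible Lagrangians of quadratic type: the solvability
of \eqref{eq:erg}, and the rate $1/T$ for $u^T/T$ under the full set of
hypotheses of \cite{CCMW}.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}
Throughout, $\Omega\subset\R^d$ is a bounded connected open set with $C^2$
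boundary. We write $\|\cdot\|_\infty$ for the uniform norm on $\Ob$ and
$\|\cdot\|_2$ for the norm of $L^2(\Omega)$. The set $\PP(\Ob)$ of Borel
probability measures on $\Ob$ carries the weak-$*$ topology, which is
induced by the Kantorovich--Rubinstein distance $d_1$.

We use two standard properties of $\Omega$.
\begin{itemize}
\item[\bf(G1)] There is $\rho>0$ such that, for $0<r\le\rho$, every
$x\in\Ob$ lies in the closure of an open ball $B\subset\Omega$ of
radius $r$.
\item[\bf(G2)] There is $R>0$ such that any two points of $\Ob$ are joined
by an $R$-Lipschitz curve $[0,1]\to\Ob$.
\end{itemize}
Property (G1) is the uniform interior sphere condition
\cite[Section 14.6]{GT}. It implies (G2). Indeed, a segment of length at
most $\rho$ joins any point of $\Ob$ to the compact set
$\{z:\dist(z,\R^d\setminus\Omega)\ge\rho\}$. On this set the path distance
of $\Omega$ is finite and continuous, hence bounded.

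\subsection{Assumptions}
We fix $u^f\in C(\Ob)$ and assume the following.
\begin{itemize}
\item[\bf(L)] $L:\Ob\times\R^d\to\R$ is continuous, and
$L(x,v)\ge L(x,0)$ for all $(x,v)$.
\item[\bf(F)] $F:\R^d\times\PP(\Ob)\to\R$ is continuous and of class $C^2$
in $x$. Both $|F|$ and the operator norm of $D^2_xF$ are bounded by a
constant $M$.
\item[\bf(M)] There is $C_F>0$ such that, for all $m,m'\in\PP(\Ob)$,
\[
\int_{\Ob}\big(F(x,m)-F(x,m')\big)\,d(m-m')(x)
\ge C_F\|F(\cdot,m)-F(\cdot,m')\|_2^2 .
\]
\end{itemize}
The Hamiltonian is $H(x,p)=\sup_v\{\langle p,v\rangle-L(x,v)\}$. By (L),
\begin{equation}\label{eq:H}
H(x,p)\ge -L(x,0)=H(x,0).
\end{equation}

\begin{remark}\label{rem:hyp}
The hypotheses of \cite[Theorem 5.5]{CCMW} imply ours. There $L$ is $C^2$,
convex and even in $v$, so that
$L(x,0)\le\frac12L(x,v)+\frac12L(x,-v)=L(x,v)$. Conditions (F1) and (F2) of
\cite{CCMW} say that $F$ is uniformly bounded in $C^2$ with respect to $x$
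and uniformly Lipschitz in $m$, which gives (F). Their (F3) is (M). Their
conditions (A2) and (A3), on the minima of $L(\cdot,0)+F(\cdot,m)$, are not
assumed here.
\end{remark}

\subsection{MFG with state constraints}
Let $\Gamma$ be the set of absolutely continuous curves $[0,T]\to\Ob$, with
the uniform distance.

\begin{definition}[Mild solutions \cite{CC}]\label{def:mild}
Let $m_0\in\PP(\Ob)$. A pair $(u^T,m^T)$ is a \emph{mild solution} of
\eqref{eq:MFG} if there is a Borel probability measure $\eta$ on $\Gamma$
with the following properties.
\begin{itemize}
\item[(i)] $m^T_s$ is the law of $\gamma(s)$ under $\eta$ for every
$s\in[0,T]$, and $m^T_0=m_0$.
\item[(ii)] For all $(t,x)\in[0,T]\times\Ob$,
\[
u^T(t,x)=\inf_{\substack{\gamma\in\Gamma\\ \gamma(t)=x}}
\Big\{\int_t^T\big(L(\gamma,\dot\gamma)+F(\gamma,m^T_s)\big)\,ds
+u^f(\gamma(T))\Big\}.
\]
\item[(iii)] $\eta$-almost every $\gamma$ attains the infimum that defines
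$u^T(0,\gamma(0))$.
\end{itemize}
\end{definition}

By dominated convergence, $s\mapsto m^T_s$ is continuous. Under the
hypotheses of \cite{CCMW}, mild solutions exist for every $T$ and $m_0$
\cite{CC}.

\section{Ergodic MFG with state constraints}\label{sec:erg}

\begin{definition}[Ergodic solutions]\label{def:erg}
We call $(\bar\lambda,\bar u,\bar m)\in\R\times C(\Ob)\times\PP(\Ob)$ an
\emph{ergodic solution} if the following two conditions hold.
\begin{itemize}
\item[(i)] $\bar u$ is a constrained viscosity solution \cite{Son} of the
first equation in \eqref{eq:erg}. That is, for every
$\varphi\in C^1(\R^d)$ the quantity
\[
H(x,D\varphi(x))-F(x,\bar m)-\bar\lambda
\]
is nonpositive at the local maximum points of $\bar u-\varphi$ in $\Omega$,
and nonnegative at its local minimum points relative to $\Ob$.
\item[(ii)] Every point of $\spt\bar m$ minimizes
$L(\cdot,0)+F(\cdot,\bar m)$ over $\Ob$.
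\end{itemize}
\end{definition}

\begin{remark}\label{rem:def}
Every solution of \eqref{eq:erg} in the sense of
\cite[Definition 4.1]{CCMW} is an ergodic solution. That definition
contains (i), and it requires $\bar m$ to be the projection of a Mather
measure of $L+F(\cdot,\bar m)$. Such a measure is by definition supported
on points $(y,0)$ where $y\in\Ob$ minimizes $L(\cdot,0)+F(\cdot,\bar m)$
\cite[Section 3.4]{CCMW}, so (ii) holds. We shall not use the remaining
requirements, which concern the continuity equation.
\end{remark}

\begin{lemma}[The ergodic constant]\label{lem:const}
Assume {\rm(L)} and {\rm(F)}. Given an ergodic solution
$(\bar\lambda,\bar u,\bar m)$, set
\[
\Lambda(x,v)=L(x,v)+F(x,\bar m)+\bar\lambda .
\]
Then $\Lambda\ge0$ on $\Ob\times\R^d$, and $\Lambda(y,0)=0$ for all
$y\in\spt\bar m$.
\end{lemma}

\begin{proof}
By (L) and Definition~\ref{def:erg}(ii), it suffices to show that
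$\min_{\Ob}\Lambda(\cdot,0)=0$. At a minimum point $x$ of $\bar u$ over
$\Ob$, the test function $\varphi=0$ and \eqref{eq:H} give
$\Lambda(x,0)\le0$.

Now let $z\in\Omega$, and let $x_k$ maximize $\bar u(x)-k|x-z|^2$ over
$\Ob$. Since $k|x_k-z|^2\le2\|\bar u\|_\infty$, we have $x_k\to z$ as
$k\to\infty$. For large $k$, therefore, $x_k\in\Omega$ and
\[
-L(x_k,0)\le H\big(x_k,2k(x_k-z)\big)\le F(x_k,\bar m)+\bar\lambda .
\]
In the limit $\Lambda(z,0)\ge0$. This extends to $z\in\Ob$ by continuity.
\end{proof}

\section{Convergence of mild solutions}\label{sec:conv}

In this section (L), (F) and (M) are in force. Fix a mild solution
$(u^T,m^T)$, with its measure $\eta$, and an ergodic solution
$(\bar\lambda,\bar u,\bar m)$. The functions to be estimated are
\[
w(t,x)=u^T(t,x)+\bar\lambda(T-t),\qquad
g_s(x)=F(x,m^T_s)-F(x,\bar m).
\]
Note that $g$ is continuous in $(s,x)$ and $|g|\le2M$. By
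Definition~\ref{def:mild}, $w(t,x)$ is the infimum, over $\gamma\in\Gamma$
with $\gamma(t)=x$, of
\[
J_t(\gamma)=\int_t^T
\big(\Lambda(\gamma(s),\dot\gamma(s))+g_s(\gamma(s))\big)\,ds
+u^f(\gamma(T)),
\]
and $J_0(\gamma)=w(0,\gamma(0))$ for $\eta$-almost every $\gamma$. Set
\[
A=\max_{x\in\Ob,\ |v|\le R}|L(x,v)|,\qquad K=2A+6M+\|u^f\|_\infty .
\]

\begin{lemma}[Energy estimate]\label{lem:energy}
We have
\begin{equation}\label{eq:energy}
\sup_{t\in[0,T]}\|w(t,\cdot)\|_\infty\le K+\int_0^T\|g_s\|_\infty\,ds,
\qquad
\int_0^T\|g_s\|_2^2\,ds\le\frac{2K}{C_F}.
\end{equation}
\end{lemma}

\begin{proof}
Let $(t,x)\in[0,T]\times\Ob$ and $y\in\spt\bar m$. Using (G2), go from $x$
to $y$ during $[t,t+1]$ with speed at most $R$, and then rest at $y$. If
$T<t+1$, cut this path off at time $T$. Lemma~\ref{lem:const} gives
$\Lambda(y,0)=0$, and in particular $|\bar\lambda|\le A+M$. Along the path,
the integrand of $J_t$ is therefore at most $g_s(y)+2A+6M$ before time
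$t+1$, and equals $g_s(y)$ afterwards. Hence
\begin{equation}\label{eq:upper}
w(t,x)\le K+\int_t^T g_s(y)\,ds .
\end{equation}
On the other hand $\Lambda\ge0$, so every $\gamma\in\Gamma$ satisfies
\begin{equation}\label{eq:lower}
J_t(\gamma)\ge-K+\int_t^T g_s(\gamma(s))\,ds .
\end{equation}
These two bounds give the first inequality in \eqref{eq:energy}. At $t=0$
they also give, for $\eta$-almost every $\gamma$ and every
$y\in\spt\bar m$,
\[
\int_0^T\big(g_s(\gamma(s))-g_s(y)\big)\,ds\le2K .
\]
Integrate with respect to $\eta(d\gamma)\,\bar m(dy)$. The integrand is
bounded and continuous, and $\gamma(s)$ has law $m^T_s$, so Fubini's
theorem yields
\[
\int_0^T\!\!\int_{\Ob}g_s\,d(m^T_s-\bar m)\,ds\le2K .
\]
By (M), the inner integral is at least $C_F\|g_s\|_2^2$.
\end{proof}

\begin{lemma}\label{lem:interp}
There is a constant $c_d$, depending only on $d$, such that every
$f\in C^2(\R^d)$ with $\|D^2f\|\le N$ satisfies
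\[
\|f\|_\infty^2\le3N^2r^4+c_d\,r^{-d}\|f\|_2^2,\qquad 0<r\le\rho .
\]
\end{lemma}

\begin{proof}
Let $x\in\Ob$ and let $B$ be the ball given by (G1). For $z\in B$, Taylor's
formula at the midpoint gives $|f(x)-2f(\frac{x+z}2)+f(z)|\le Nr^2$. Thus
\[
f(x)^2\le3N^2r^4+12f\big(\tfrac{x+z}2\big)^2+3f(z)^2 .
\]
Average over $z\in B$. The map $z\mapsto\frac{x+z}2$ sends $B$ into
$B\subset\Omega$ and has Jacobian $2^{-d}$, so the last two terms
contribute at most $(12\cdot2^d+3)\|f\|_2^2/|B|$.
\end{proof}

\begin{theorem}[Convergence of mild solutions]\label{thm:main}
Let $\Omega\subset\R^d$ be a bounded connected open set with $C^2$
boundary, let $u^f\in C(\Ob)$, and assume {\rm(L)}, {\rm(F)} and {\rm(M)}.
There is a constant $C$, depending only on $L$, $F$, $u^f$ and $\Omega$,
with the following property. For every $T\ge1$, every $m_0\in\PP(\Ob)$,
every mild solution $(u^T,m^T)$ of \eqref{eq:MFG} and every ergodic
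solution $(\bar\lambda,\bar u,\bar m)$,
\begin{align}
\sup_{t\in[0,T]}\Big\|\frac{u^T(t,\cdot)}{T}
 +\bar\lambda\Big(1-\frac tT\Big)\Big\|_\infty
&\le C\,T^{-\frac2{d+4}},\label{eq:mainu}\\
\frac1T\int_0^T\|F(\cdot,m^T_s)-F(\cdot,\bar m)\|_\infty\,ds
&\le C\,T^{-\frac2{d+4}}.\label{eq:mainF}
\end{align}
\end{theorem}

\begin{proof}
By the Cauchy--Schwarz inequality, Lemma~\ref{lem:interp} with $N=2M$, and
the second inequality in \eqref{eq:energy},
\[
\Big(\frac1T\int_0^T\|g_s\|_\infty\,ds\Big)^2
\le\frac1T\int_0^T\|g_s\|_\infty^2\,ds
\le12M^2r^4+\frac{2Kc_d}{C_F\,r^d\,T}.
\]
For $r=\rho\,T^{-1/(d+4)}$, both terms on the right are constant multiples
of $T^{-4/(d+4)}$. This proves \eqref{eq:mainF}. Dividing the first
inequality in \eqref{eq:energy} by $T$ then gives \eqref{eq:mainu}.
\end{proof}

Since $T^{-2/(d+4)}\le T^{-1/(d+2)}$ for $T\ge1$, Remarks~\ref{rem:hyp}
and~\ref{rem:def} show that Theorem~\ref{thm:main} contains
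\cite[Theorem 5.5]{CCMW}.

\begin{remark}
We do not claim that the exponent $\frac2{d+4}$ is optimal. The exponent
$\frac12$ stated in \cite{Car} for the torus rests on a bound of
$\|g_s\|_\infty$ by a constant multiple of $\|g_s\|_2$. Whenever such a
bound is available, Lemma~\ref{lem:energy} gives the rate $T^{-1/2}$ here
as well.
\end{remark}

\appendix

\section{Two complements}

Nothing in this appendix is needed for Theorem~\ref{thm:main}. Here we
assume, as is done in \cite{CCMW}, that
\begin{itemize}
\item[\bf(Q)] $L\in C^2(\R^d\times\R^d)$ is even in $v$, and
$a^{-1}I\le D^2_{vv}L\le aI$ for some $a\ge1$.
\end{itemize}
Then $D_vL(x,0)=0$, $D_pH(x,0)=0$, and
\begin{equation}\label{eq:quad}
\frac{|v|^2}{2a}\le L(x,v)-L(x,0)\le\frac{a|v|^2}2,
\qquad H(x,p)+L(x,0)\ge\frac{|p|^2}{2a}.
\end{equation}

\subsection{Solvability of the ergodic system}
The semiconcavity theory of \cite[Section 3]{CCMW} can also be avoided in
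solving \eqref{eq:erg}. Parts (i) and (ii) below adapt
\cite[Proposition 2.2 and Theorem 3.4]{BK} to state constraints, and
(iii) is the usual Lasry--Lions argument. Like \cite{CCMW}, we rely on the
following result of Mitake \cite[Section 3]{Mit}. If
$G\in C(\Ob\times\R^d)$ is strictly convex in $p$ and coercive in $p$
uniformly in $x$, then $G(x,Du)=c$ has a constrained viscosity solution for
some $c\in\R$.

\begin{proposition}
Assume {\rm(Q)} and {\rm(F)}.
\begin{itemize}
\item[(i)] An ergodic solution exists.
\item[(ii)] For every ergodic solution and every $y\in\spt\bar m$, we have
$\bar u(x)-\bar u(y)=o(|x-y|)$ as $x\to y$ in $\Ob$.
\item[(iii)] If {\rm(M)} holds, then $\bar\lambda$ and
$F(\cdot,\bar m)|_{\Ob}$ are the same for all ergodic solutions.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $\Psi(m)$ be the set of minimizers of
$\mu\mapsto\int(L(\cdot,0)+F(\cdot,m))\,d\mu$ on the compact convex set
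$\PP(\Ob)$. This integral is continuous in $(m,\mu)$ and affine in $\mu$,
so $\Psi$ has nonempty convex values and a closed graph. The
Kakutani--Fan--Glicksberg theorem \cite{Gli} gives
$\bar m\in\Psi(\bar m)$, which is Definition~\ref{def:erg}(ii). Mitake's
result for $G=H-F(\cdot,\bar m)$ provides $\bar\lambda$ and $\bar u$.

(ii) By \eqref{eq:quad}, $|D\bar u|^2\le2a\Lambda(\cdot,0)$ in $\Omega$ in
the viscosity sense, and $\Lambda(y,0)=0$. Hence $\bar u$ is locally
$\varepsilon(r)$-Lipschitz in $\Omega\cap B(y,3r)$, where
$\varepsilon(r)\to0$ as $r\to0$. Let $r=|x-y|$ be small. If $y\in\Omega$,
join $x$ to $y$ by a segment. If $y\in\partial\Omega$, join both points by
segments to $y-2r\nu$, where $\nu$ is the outward unit normal at $y$. These
segments make an angle of at most $\pi/6$ with $-\nu$, so they lie in
$\Omega$, except possibly for the endpoints $x$ and $y$. In both cases
$|\bar u(x)-\bar u(y)|\le5r\varepsilon(r)$.

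(iii) For two ergodic solutions, Lemma~\ref{lem:const} gives
\begin{multline*}
\int\big(F(\cdot,\bar m_1)-F(\cdot,\bar m_2)\big)\,d(\bar m_1-\bar m_2)\\
=-\int\Lambda_1(\cdot,0)\,d\bar m_2-\int\Lambda_2(\cdot,0)\,d\bar m_1\le0 .
\end{multline*}
By (M), $F(\cdot,\bar m_1)=F(\cdot,\bar m_2)$ on $\Ob$. Then
$\bar\lambda_1=\bar\lambda_2$, again by Lemma~\ref{lem:const}.
\end{proof}

By (ii), $D\bar u=0$ on $\spt\bar m$, boundary points included. The drift
$D_pH(x,D\bar u)$ therefore vanishes there, and the continuity equation in
\eqref{eq:erg} holds trivially.

\subsection{The rate under a Lipschitz selection of minimizers}
Condition (A3) of \cite{CCMW} is the following.
\begin{itemize}
\item[\bf(A3)] For every $m\in\PP(\Ob)$, the minimum of
$L(\cdot,0)+F(\cdot,m)$ over $\Ob$ is zero. It is attained at a point
$\xi_*(m)$, where $\xi_*$ is Lipschitz for $d_1$.
\end{itemize}
The uniform bound for $u^T(0,\cdot)$ in \cite[Lemma 5.3]{CCMW} is deduced
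from the assertion, in \cite[Remark 5.1]{CCMW}, that the running cost
vanishes along $s\mapsto\xi_*(m^T_s)$. Condition (A3) gives this only at
zero velocity, so a kinetic term remains to be estimated. The proof of
Lemma~\ref{lem:energy} supplies that estimate.

\begin{proposition}
Assume {\rm(Q)}, {\rm(F)}, {\rm(M)} and {\rm(A3)}. Then $\bar\lambda=0$,
and every mild solution satisfies $|u^T|\le C$, with $C$ independent of $T$
and $m_0$. In particular, the left-hand side of \eqref{eq:mainu} is at most
$C/T$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:const} and (A3) give $\bar\lambda=0$. Since $L+F\ge0$, we
have $u^T\ge-\|u^f\|_\infty$. For the upper bound, repeat the proof of
Lemma~\ref{lem:energy}, using $\Lambda(x,v)\ge|v|^2/(2a)$ in place of
$\Lambda\ge0$ in \eqref{eq:lower}. This gives
\[
\frac1{2a}\int_\Gamma\int_0^T|\dot\gamma|^2\,ds\,d\eta
+C_F\int_0^T\|g_s\|_2^2\,ds\le2K .
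\]
Hence $k(s)=\int_\Gamma|\dot\gamma(s)|\,d\eta$ satisfies
$\int_0^Tk^2\,ds\le4aK$. Moreover, for $s<s'$,
\[
d_1(m^T_s,m^T_{s'})\le\int_\Gamma|\gamma(s)-\gamma(s')|\,d\eta
\le\int_s^{s'}k(\tau)\,d\tau .
\]
So $\xi(s)=\xi_*(m^T_s)$ is absolutely continuous, with
$|\dot\xi|\le\Lip(\xi_*)\,k$ almost everywhere. By \eqref{eq:quad} and
(A3),
\[
\int_0^T\big(L(\xi,\dot\xi)+F(\xi,m^T_s)\big)\,ds
\le\frac a2\int_0^T|\dot\xi|^2\,ds\le2a^2K\Lip(\xi_*)^2,
\]
and the integrand on the left is nonnegative. Starting from $(t,x)$ with
$t+1\le T$, go to $\xi(t+1)$ in unit time by (G2), and then follow $\xi$.
If $t+1>T$, stay at $x$. In both cases
$u^T(t,x)\le K+2a^2K\Lip(\xi_*)^2$.
\end{proof}

\end{document}
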